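# How far the p-values of epidemic change-point tests can be lowered without loss of power

Claude

*Autonomous unpublished manuscript*

**Key words:** Gaussian fields, Pickands constant, change-point models, average likelihood ratio, admissibility.

**Abstract.** We ask how far the level of a scan test can be lowered, by any test at all, without losing power at a single alternative. We consider two-parameter Gaussian fields whose variance is maximal on parallel segments and decays there more slowly than the correlation, with signals of known strength proportional to the threshold. The exact asymptotic answer is obtained by replacing Pickands' constant with a new constant, which is strictly smaller for rough fields. In the normal epidemic change-point model with $m$ observations and known shift $\delta$, the best factor is explicit when $\delta\to0$ and $\delta^2\sqrt m/\log m\to\infty$. At thresholds $\chi\delta^2m$, with $\chi\in(0,1/8]$ fixed, it equals $e^{1-2\gamma}=0.8569\ldots$ for both likelihood ratio statistics, where $\gamma$ is Euler's constant. For the Levin–Kline statistic it lies between $4/e^2$ and this value.

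## 1. Introduction

An epidemic change is a temporary rise in the mean of a sequence of observations. The usual tests scan over the possible endpoints of the rise, so their p-values are tail probabilities of maxima of two-parameter fields. Approximations to these go back to Hogan and Siegmund [9] and Siegmund [14]; see also Yao [18]. Bai [3] derived such approximations from a theorem on Gaussian fields with trend whose variance is maximal on a segment. Related fields were treated by Liu [11].

We use the model and the four statistics of [3, 9]. There are $m$ independent normal observations with variance 1 and partial sums $S_j$. Under the null hypothesis every mean is $\mu_0$. Under an alternative, the means with indices in $(k_1,k_2]$ equal $\mu_0+\delta$, where $\delta>0$, $0\le k_1<k_2\le m$ and $k_2-k_1<m$. Put
$$D_{ij}=S_j-S_i-(j-i)S_m/m,\qquad V_{ij}=(j-i)\big(1-(j-i)/m\big).$$
For known $\delta$ the statistics are
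$$Z_1=\delta\max_{i<j}\big[S_j-S_i-(j-i)(\mu_0+\delta/2)\big],$$
$$Z_2=\delta\max_{i<j}\big[D_{ij}-\delta(j-i)/2\big],\qquad Z_3=\delta\max_{i<j}\big[D_{ij}-\delta V_{ij}/2\big].$$
Here $Z_1$ and $Z_3$ are the log likelihood ratio statistics for known and unknown $\mu_0$, and $Z_2$ is due to Levin and Kline [10]. For unknown $\delta$ one uses $Z_4=\max (D_{ij})_+/\sqrt{V_{ij}}$, the maximum being over $0<j-i<m$.

This paper determines how far the p-values of these tests can be improved by changing the test. Let $p_i$ be the null probability that $Z_i$ exceeds a given threshold. Let $p_i^*$ be the infimum of the sizes of all randomized tests that are at least as powerful **at every alternative**. For high thresholds, under the conditions of Section 3, we find the limit of $p_i^*/p_i$ for $i=1,2,3$. It lies strictly between 0 and 1, and it has a closed form in the Brownian regime. The result consists of a lower bound for all tests and a test that attains it. For $Z_4$, a classical argument gives $p_4^*=p_4$.

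Averaging likelihood ratios instead of maximizing them is an old idea; see Shiryaev [13], Siegmund [15] and Andrews and Ploberger [2]. Chan and Walther [5] compared the detection thresholds of the two methods for a raised interval of unknown height, at a fixed level. The nearest precedent for our constant is sequential: $\gamma-1/2$ is the limiting gap between the normalized stationary delays of the CUSUM and Shiryaev–Roberts rules for Brownian motion [12, 13]. We know of no earlier determination of $p_i^*/p_i$ for $i\le 3$. The Neyman–Pearson lemma at a single alternative does not even give the right order: for fixed $\delta$ it loses a factor of order $m^{3/2}$. To compute null probabilities we use the device of Siegmund and Yakir [16] of multiplying and dividing by a sum of likelihood ratios.

Section 2 states the results for Gaussian fields, and Section 3 applies them to the change-point model. The proofs are in Section 4, with two auxiliary lemmas in the Appendix.

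## 2. Main results

We begin with the constants. For $\alpha\in(0,2]$ let $B_\alpha$ be a two-sided fractional Brownian motion with variance $|t|^\alpha$, and put $W(t)=\sqrt2B_\alpha(t)-|t|^\alpha$. For $\eta>0$ let $\nu^\eta$ be $\eta$ times counting measure on $\eta\mathbb Z$. For $\eta=0$, read $\eta\mathbb Z$ as $\mathbb R$ and $\nu^0$ as Lebesgue measure. For $\theta>0$ set
$$M=\sup_{t\in\eta\mathbb Z}W(t),\qquad I_\theta=\int e^{\theta W}\,d\nu^\eta .$$
By Dieker and Yakir [6, Theorem 1 and Proposition 3], Pickands' constant satisfies
$$\mathcal H_\alpha^\eta:=\lim_{L\to\infty}\frac1L\,\mathbb E\sup_{t\in[0,L]\cap\eta\mathbb Z}e^{W(t)}=\mathbb E\big[e^M/I_1\big]. \tag{1}$$
Define
$$\mathcal G_\alpha^\eta(\theta)=\left(\frac{\mathbb E\,e^{(1-\theta)M}}{\big(\mathbb E\,I_\theta^{(1-\theta)/\theta}\big)^{\theta}}\right)^{1/(1-\theta)}\quad(\theta\ne1),\qquad \mathcal G_\alpha^\eta(1)=e^{\mathbb EM-\mathbb E\log I_1}.$$
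These are positive and finite by Lemma 2. Note that $\mathcal G_\alpha^\eta(1)$ is the geometric mean of the variable whose arithmetic mean is (1). Below, $\Psi$ and $\varphi$ are the standard normal tail and density.

**The field.** Let $\mathcal E\subset\mathbb R^2$ be compact and convex. Take finitely many lines $t-s=\tau_j$, each meeting the interior of $\mathcal E$. For $x=(s,t)$ put
$$|x|_\alpha=|s|^\alpha+|t|^\alpha,\qquad \rho(x)=\min_j|t-s-\tau_j|,\qquad \mathcal L=\{x\in\mathcal E:\rho(x)=0\}.$$
Let $X$ be a continuous centered Gaussian field on $\mathcal E$ with standard deviation $\sigma$ and correlation $r$. Write $\overline X=X/\sigma$ where $\sigma>0$. Assume, for some $a,b>0$ and $\beta>\alpha$:

* **(A1)** $\sigma\le1$, with equality exactly on $\mathcal L$, and $1-\sigma(x)\sim b\rho(x)^\beta$ as $\rho(x)\to0$.
* **(A2)** $1-r(x,x')\sim a|x-x'|_\alpha$ as $|x-x'|,\rho(x),\rho(x')\to0$.
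* **(A3)** $\mathbb E(X(x)-X(x'))^2\le C|x-x'|_\alpha$ on $\mathcal E$, and for each $\varepsilon>0$,
$$\sup\{r(x,x'):\ x'\in\mathcal L,\ \sigma(x)>0,\ |x-x'|\ge\varepsilon\}<1.$$

The trend $f$ is a Lipschitz function vanishing on $\mathcal L$. If $\beta>2$ we require $f\equiv0$.

**The scan.** Put $\ell_u=(au^2)^{-1/\alpha}$ and $\mathcal E_u=\mathcal E\cap(\eta_u\ell_u\mathbb Z)^2$, where $\eta_u\to\eta\in[0,\infty)$. The choice $\eta_u=0$ gives $\mathcal E_u=\mathcal E$. The scan rejects on
$$A_u=\Big\{\sup_{x\in\mathcal E_u}\big(X(x)-f(x)\big)>u\Big\}.$$

**The alternatives.** Let $\mathbb P_x^\mu$ have density $\exp(\mu\overline X(x)-\mu^2/2)$ with respect to $\mathbb P$. Fix a continuous $\vartheta:\mathcal E\to[0,\infty)$ that equals a constant $\theta>0$ on $\mathcal L$. The alternatives are $\mathbb P_x=\mathbb P_x^{u\vartheta(x)}$ for $x$ in a set $\Theta_u\subset\mathcal E_u$. Thus $\theta$ is the ratio of signal to threshold on $\mathcal L$. Assume:

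* **(A4)** $\Theta_u$ contains all points of $\mathcal E_u\cap\operatorname{int}\mathcal E$ in a fixed neighbourhood of $\mathcal L$, and
$$\frac{u^2}{\log u}\,\inf_{\Theta_u}\min(\sigma,\vartheta)\to\infty.$$

A test is any random variable $T$ with values in $[0,1]$. Define
$$p^*(u)=\inf\big\{\mathbb ET:\ \mathbb E_xT\ge\mathbb P_x(A_u)\text{ for all }x\in\Theta_u\big\},$$
$$\Pi_u=a^{2/\alpha}u^{4/\alpha}\int_{\mathcal E}\Psi\Big(\frac{u+f(x)}{\sigma(x)}\Big)dx .$$

**Theorem 1.** *Under the assumptions above, as $u\to\infty$,*
$$\mathbb P(A_u)\sim(\mathcal H_\alpha^\eta)^2\,\Pi_u,\qquad p^*(u)\sim\mathcal G_\alpha^\eta(\theta)^2\,\Pi_u .$$
*The second asymptotic value is attained by nonrandomized tests that use only the values of $X$ on $\mathcal E_u$.*

**Theorem 2.** *i) If $\alpha<2$, then $\mathcal G_\alpha^\eta(\theta)<\mathcal H_\alpha^\eta$ for all $\theta>0$ and $\eta\ge0$. In contrast, $\mathcal G_2^0(\theta)=\mathcal H_2^0$.*

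*ii) In the Brownian case, where $\mathcal H_1^0=1$, we have $\mathcal G_1^0=\kappa$, with*
$$\kappa(\theta)=\left(\frac{2\theta}{1+\theta}\,\Gamma\Big(1+\frac1\theta\Big)^{\theta}\right)^{1/(1-\theta)}\quad(\theta\neq1),\qquad \kappa(1)=e^{1/2-\gamma}.$$
*The function $\kappa$ increases strictly from $\kappa(0+)=2/e$ to $\kappa(\infty)=1$.*

**Remark 1.** The relation for $\mathbb P(A_u)$ is a version of the case $\alpha<\beta$ of [3, Theorem 1], which is the only case used in the applications there. We prove it along the way because we also need grids and $\beta=4$. The new assertion is the one about $p^*(u)$. We do not treat $\alpha\ge\beta$.

## 3. Applications

Fix $c,d>0$ and let $m\to\infty$ with $\delta=\delta_m$ satisfying
$$\delta\to\delta_0\in[0,\infty),\qquad \delta^2\sqrt m/\log m\to\infty. \tag{2}$$
Put $u=\delta\sqrt m/(2c)$ and consider the tests $\{Z_i>2cdu^2\}$, $i=1,2,3$. The threshold equals $\chi\delta^2m$ with $\chi=d/(2c)$. The scenario $n=m$ of [3] is $\delta=2c$.

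In the definition of $p_i^*$, the shift is this known $\delta$ and the power constraint is imposed at every $(k_1,k_2)$. For $i=2,3$ it is also imposed at every $\mu_0$, and size means the supremum over $\mu_0$. Set
$$\theta_1=1,\qquad\theta_2=\frac{c}{c+2d},\qquad\theta_3=\min\Big(1,\frac{2c}{c+4d}\Big).$$

**Proposition 1.** *Assume (2), let $i\in\{1,2,3\}$, and if $i=1$ assume $c>d$.*

*i) With $\eta=\delta_0^2/(2\theta_i^2)$,*
$$p_i^*/p_i\to\big(\mathcal G_1^\eta(\theta_i)/\mathcal H_1^\eta\big)^2\in(0,1).$$

*ii) If $\delta_0=0$, the limit is $\kappa(\theta_i)^2\in(4/e^2,\,e^{1-2\gamma}]$. It equals $e^{1-2\gamma}$ for $Z_1$, and for $Z_3$ when $c\ge4d$.*

*iii) The limit is also $\kappa(\theta_i)^2$, whatever $\delta_0$, in the following continuous model. The partial sums are replaced by a Brownian path on $[0,m]$, all subintervals are scanned, and the epidemic may be any subinterval with length in $[1,m-1]$.*

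Thus in cases ii) and iii) the level can asymptotically always be cut by 14%, and never by 46%. For example, the best factor for $Z_2$ with $c=2d$ is $\kappa(1/2)^2=64/81$.

**Remark 2.** In iii) the $p_i$ are the probabilities of [3, Proposition 1 i)–iii)]. In cases ii) and iii), Theorem 1 gives
$$p_1\sim2c(c-d)u^2e^{-2cdu^2},\qquad p_2\sim2(c+d)(c+2d)u^2e^{-2d(c+d)u^2},$$
$$p_3\sim\frac{2c^2u^2}{\sqrt{1-4d/c}}\,e^{-2cdu^2}\quad(c>4d).$$
The last two constants differ from those printed in [3]. There the coefficient in (A2) is taken to be 2, whereas for bridge increments of length $\tau$ it is $1/(2\tau(1-\tau))$.

**Remark 3.** The second condition in (2) is necessary up to the logarithm. Suppose that $u\to\infty$ but $\delta^2\sqrt m\to0$. At an epidemic of length one, the Neyman–Pearson lemma shows that $\Psi^{-1}(\text{power})$ and $\Psi^{-1}(\text{null rejection probability})$ differ by at most $\delta$, for every test. Hence $p_i^*\ge\Psi(\Psi^{-1}(p_i)+2\delta)$. Since $\Psi^{-1}(p_i)=O(u)$ and $\delta u\to0$, this gives $p_i^*\sim p_i$.

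Knowledge of $\delta$ is also essential. The next statement is an instance of the admissibility argument of Birnbaum [4] and Stein [17], included for comparison.

**Proposition 2.** *Let $m\ge2$ and $z>0$. Suppose a test is at least as powerful as $\{Z_4>z\}$ for all $k_1,k_2,\mu_0$ and all sufficiently large $\delta$. Then it equals 1 almost everywhere on $\{Z_4>z\}$. In particular $p_4^*=p_4$.*

## 4. Proofs

Throughout, $u$ is large. The letters $C$ and $q$ denote large and small positive constants, whose values may change. They do not depend on $u$, and they depend on the parameters $K,\lambda,y_0$ introduced below only where a subscript says so. We use the Borell–TIS inequality and Dudley's entropy bound [1]. We also use that $\varphi/\Psi$ is increasing and that $v\le\varphi(v)/\Psi(v)\le v+1$ for $v\ge0$.

### Proof of Theorem 1

Write $A=A_u$ and $\theta_0=\min(\theta,1)/3$. By (A1)–(A3), we can fix $\rho_0>0$ so small that on $N=\{x\in\mathcal E:\rho(x)\le\rho_0\}$,
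$$\sigma\ge\tfrac12,\qquad\vartheta\ge2\theta_0,\qquad q|x-x'|_\alpha\le1-r(x,x')\le C|x-x'|_\alpha. \tag{3}$$
For $x\in N$ put
$$v(x)=\frac{u+f(x)}{\sigma(x)},\qquad h(x)=u(v(x)-u),\qquad\xi(x)=u\big(\overline X(x)-v(x)\big).$$
An exceedance at $x$ means $\xi(x)>0$.

The lines meet the interior of the convex set $\mathcal E$, so $\operatorname{dist}(x,\mathcal L)\le C\rho(x)$ and $|f|\le C\rho$. By (A1) and the restriction on $f$,
$$qu^2\rho^\beta-C\le h\le Cu^2\rho^\beta+C\quad\text{on }N. \tag{4}$$
Since $\alpha<\beta$, and $\alpha<2$ unless $f\equiv0$, we also have
$$h(x)-h(x')\to0\quad\text{when }\rho(x)=O(u^{-2/\beta})\text{ and }|x-x'|=O(\ell_u). \tag{5}$$

For a large constant $K$ let
$$R_K=\{x\in\mathcal E:\ \rho(x)\le Ku^{-2/\beta},\ \operatorname{dist}(x,\partial\mathcal E)\ge1/K\},\qquad R=R_{2K}.$$
Let $\nu$ be the image of $\nu^{\eta_u}\otimes\nu^{\eta_u}$ under $z\mapsto\ell_uz$. Put $w(x)=\varphi(v(x))/u$ and $\Pi_u^K=\int_Rw\,d\nu$. Uniformly on $R$ we have $w\sim\Psi(v)\sim\Psi(u)e^{-h}$. Hence (4) and (5) give
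$$\Pi_u\asymp u^{4/\alpha-2/\beta}\Psi(u),\qquad\nu(R)\Psi(u)\le C_K\Pi_u,\qquad\lim_{K\to\infty}\limsup_{u\to\infty}\Big|\frac{\Pi_u^K}{\Pi_u}-1\Big|=0. \tag{6}$$

Tile the plane by squares of side $(1+2\eta)\ell_u$, called cells. Each has $\nu$-measure at least $1/4$. Apply Lemma 1 to $\overline X$ on each cell and sum. For fixed $y_0\ge0$ and fixed $q_1,C_1>0$ this gives
$$\mathbb P\{\sup_N\xi>y_0\}\le Ce^{-y_0}\Pi_u, \tag{7}$$
$$\lim_{K\to\infty}\limsup_{u\to\infty}\frac1{\Pi_u}\mathbb P\Big\{\exists x\in N\setminus R_K:\ \overline X(x)>u+\frac{q_1u^2\rho(x)^\beta-C_1}{u}\Big\}=0. \tag{8}$$
For (8), note that $\int_K^\infty e^{-q_1t^\beta}dt\to0$, and that the part of $\mathcal L$ within $2/K$ of $\partial\mathcal E$ has length tending to 0. Off $N$ we have $\sigma\le1-q$, so Borell–TIS gives
$$\mathbb P\{\sup_{\mathcal E\setminus N}(X-f)>u\}=o(\Psi(u)). \tag{9}$$

The competing test will be built from
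$$\Lambda=\int_Re^{\vartheta(x)\xi(x)}\,\nu(dx),\qquad F=\{\Lambda>\lambda\},\quad\lambda>0 .$$
The integrand is a deterministic positive multiple of $d\mathbb P_x/d\mathbb P$. For a bounded random variable $D$, conditioning on $\xi(x)$ gives
$$\mathbb E\big[e^{\vartheta(x)\xi(x)}D\big]=w(x)\int_{\mathbb R}e^{(\vartheta(x)-v(x)/u)y-y^2/(2u^2)}\,\mathbb E[D\mid\xi(x)=y]\,dy. \tag{10}$$
The exponential factor on the right tends to $e^{(\theta-1)y}$, uniformly for $x\in R$ and bounded $y$.

Take two independent copies $W^{(1)},W^{(2)}$ of $W$, and put
$$M_*=M^{(1)}+M^{(2)},\qquad I_*=I_\theta^{(1)}I_\theta^{(2)},\qquad J=\mathbb E\,I_*^{(1-\theta)/\theta}.$$

**Step 1: the local limit.** Call $x\in R\cap\mathcal E_u$ *deep* if its distance from the complement of $R$ is at least $(\ell_uu^{-2/\beta})^{1/2}$. All points of $R_K\cap\mathcal E_u$ are deep, and the points that are not deep have $\nu$-measure $o(\nu(R))$.

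We claim that for any sequence of deep points $x_u$ and all but countably many $y$, conditionally on $\xi(x_u)=y$,
$$(\mathbb I_A,\Lambda)\ \Rightarrow\ \big(\mathbb I_{\{y+M_*>0\}},\ e^{\theta y}I_*\big). \tag{11}$$

Write $x=x_u+\ell_uz$. Under the conditioning, for $x\in N$,
$$\xi(x)=y+U_u(z)-(1-r(x,x_u))\big(u^2+h(x_u)+y\big)+h(x_u)-h(x). \tag{12}$$
Here $U_u(z)=u(\overline X(x)-r(x,x_u)\overline X(x_u))$ is independent of $\xi(x_u)$, and $U_u(0)=0$. Moreover,
$$\operatorname{Var}(U_u(z)-U_u(z'))=2u^2(1-r(x,x'))-u^2\big(r(x,x_u)-r(x',x_u)\big)^2 .$$
This is at most $C|z-z'|_\alpha$ by (3), and it tends to $2|z-z'|_\alpha$ by (A2). Together with (5), this shows that (12) converges in law, locally uniformly, to $y+W^{(1)}(z_1)+W^{(2)}(z_2)$.

It remains to discard large $z$. By (3) and (4), the deterministic part of (12) is at most $C_{K,y}-q|z|_\alpha$. Dudley's bound gives $\mathbb E\sup_{|z|_\alpha\le2^j}|U_u(z)|\le C2^{j/2}$. Apply Markov's inequality on dyadic shells. For large $j$, with probability at least $1-C2^{-j/2}$,
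$$\xi(x)\le-q|z|_\alpha/2\quad\text{for all }x\in N\text{ with }|z|_\alpha\ge2^j .$$
These points then produce no exceedance, and their contribution to $\Lambda$ tends to 0 as $j\to\infty$, uniformly in $u$.

Off $N$, the conditional mean of $X-f$ is at most $(1-q)u$, and the centered part has bounded expected supremum. So the conditional probability of an exceedance there tends to 0. This proves (11).

Since the sequence $x_u$ was arbitrary, the limits obtained from (10) and (11) on a bounded range of $y$ are uniform over deep points.

**Step 2: upper bounds on the power of the scan.** We first show that
$$\mathbb P_x^{\theta_0u}(A)\le C\,\Psi((1-\theta_0)u)\,e^{-qu^2\rho(x)^\beta},\qquad x\in N. \tag{13}$$
Under $\mathbb P_x^{\theta_0u}$ the variable $\overline X(x')$ is shifted by $\theta_0ur(x,x')$. An exceedance at $x'\in N$ therefore requires its centered version to exceed
$$(1-\theta_0)u+\frac{h(x')+\theta_0u^2(1-r(x,x'))}{u}\ \ge\ (1-\theta_0)u+\frac{qu^2\big(\rho(x)^\beta+|x-x'|_\alpha\big)-C}{u}.$$
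We used (3), (4) and $\rho(x)^\beta\le C(\rho(x')^\beta+|x-x'|_\alpha)$. Lemma 1, summed over cells, bounds the probability of such an exceedance by the right side of (13). By Borell–TIS, exceedances off $N$ contribute at most $\Psi((1-\theta_0)u)e^{-qu^2}$. Since $\rho$ is bounded, (13) follows.

For $x\in R$, (13) gives
$$\mathbb E[e^{\theta_0\xi(x)}\mathbb I_A]=e^{\theta_0^2u^2/2-\theta_0uv(x)}\,\mathbb P_x^{\theta_0u}(A)\le C\Psi(u)\le C_Kw(x).$$
As $\vartheta\ge2\theta_0$ on $R$, it follows that
$$\mathbb E\big[e^{\vartheta(x)\xi(x)}\mathbb I_A;\ \xi(x)<-y_0\big]\le C_Ke^{-\theta_0y_0}w(x),\qquad x\in R. \tag{14}$$

Next we compare $A$ with tests based on one point. By the Neyman–Pearson lemma, if $\mathbb P_x^\mu(A)\le\mathbb P_x^\mu\{\overline X(x)>t\}$ holds for one value of $\mu$, then it holds for all larger values.

Put
$$t_u(x)=u+\frac{q_1u^2\rho(x)^\beta-C_1}{u},\qquad x\in N.$$
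For small $q_1$, the bounds on $\varphi/\Psi$ give
$$\Psi(t_u(x)-\theta_0u)\ge\Psi((1-\theta_0)u)\exp\big(C_1/2-2q_1u^2\rho(x)^\beta\big).$$
Fix $q_1$ small and $C_1$ large, independently of $K$, so that this exceeds the right side of (13). The comparison then holds at $\mu=\theta_0u$, and hence at $\mu=u\vartheta(x)$.

Now let $x\in\Theta_u\setminus N$. There is a constant $q_2>0$ such that
$$\operatorname{Cov}(\overline X(x),X(x'))\le1-2q_2\quad\text{for all }x'\in\mathcal E.$$
For $x'$ near $\mathcal L$ this follows from (A3), and elsewhere from $\sigma(x')\le 1-q$. Let $\epsilon_u=\min(1,u\inf_{\Theta_u}\vartheta)$, so that $u\epsilon_u/\log u\to\infty$ by (A4). Using (6), (7) and (9) at the level $u-(1-2q_2)\epsilon_u$, we get
$$\mathbb P_x^{\epsilon_u}(A)\le Cu^{4/\alpha}\Psi(u-\epsilon_u+2q_2\epsilon_u)\le\Psi(u-\epsilon_u+q_2\epsilon_u).$$
Define $t_u(x)=u+q_2\epsilon_u$ for these $x$. The comparison holds at $\mu=\epsilon_u\le u\vartheta(x)$. Altogether,
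$$\mathbb P_x(A)\le\mathbb P_x\{\overline X(x)>t_u(x)\}\quad\text{for every }x\in\Theta_u. \tag{15}$$

Let $F_1=\{\exists x\in\Theta_u\setminus R_K:\overline X(x)>t_u(x)\}$. Then
$$\lim_{K\to\infty}\limsup_{u\to\infty}\mathbb P(F_1)/\Pi_u=0. \tag{16}$$
Indeed, the points of $N$ are covered by (8). On $\Theta_u$ we have $\sigma\ge u^{-2}$, so $\mathbb E(\overline X(x)-\overline X(x'))^2\le Cu^4|x-x'|_\alpha$. Lemma 1 on squares of side $u^{-6/\alpha}$ bounds the contribution of $\Theta_u\setminus N$ by $Cu^{12/\alpha}\Psi(u+q_2\epsilon_u)=o(\Psi(u))$.

**Step 3: low values contribute little to $\Lambda$.** Put
$$\Lambda_0=\int_Re^{\theta_0\xi}\,\mathbb I_{\{\xi\le0\}}\,d\nu$$
and fix an integer $n\ge2/\theta_0$. We claim that
$$\mathbb E\Lambda_0^n\le C_K\Pi_u. \tag{17}$$
For $x_1,\dots,x_n\in R$, let $\zeta=n^{-1}\sum_i\overline X(x_i)$ and $\omega=\operatorname{Var}\zeta$. Since $h\ge-C$,
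$$\prod_ie^{\theta_0\xi(x_i)}\mathbb I_{\{\xi(x_i)\le0\}}\le C\min\big(1,e^{2u(\zeta-u)}\big).$$
If $\omega\le2/3$, the minimum has expectation at most $e^{-2u^2(1-\omega)}\le e^{-2u^2/3}$. If $\omega>2/3$, its expectation is at most
$$\Psi(u/\sqrt\omega)+\frac{\varphi(u/\sqrt\omega)}{\sqrt\omega}\int_0^\infty e^{-(2-1/\omega)ut}dt\le\frac Cu\,e^{-u^2/(2\omega)}.$$
In both cases it is at most $C\Psi(u)e^{-u^2(1-\omega)/7}$. By (3),
$$1-\omega=n^{-2}\sum_{i,j}(1-r(x_i,x_j))\ge q\sum_i|x_i-x_1|_\alpha .$$
Integration over $x_2,\dots,x_n$ therefore costs a bounded factor. Integration over $x_1$, with (6), gives (17).

If $\sup_N\xi\le0$ then $\Lambda\le\Lambda_0$. So (7) and (17) give $\mathbb P(F)\le C_{K,\lambda}\Pi_u$. Since $\Lambda_0\mathbb I_F\le\mathbb I_F+\Lambda_0^n$, we obtain
$$\int_R\mathbb E\big[e^{\vartheta(x)\xi(x)}\mathbb I_F;\ \xi(x)<-y_0\big]\nu(dx)\le e^{-\theta_0y_0}\,\mathbb E[\Lambda_0\mathbb I_F]\le C_{K,\lambda}e^{-\theta_0y_0}\Pi_u. \tag{18}$$

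**Step 4: null probabilities.** For $G=F$ or $G=A\cap F$, write
$$\mathbb P(G)=\int_R\mathbb E\big[e^{\vartheta(x)\xi(x)}\,\mathbb I_G/\Lambda\big]\nu(dx),\qquad\text{where }\mathbb I_G/\Lambda\le\mathbb I_F/\lambda .$$
The part with $\xi(x)<-y_0$ is controlled by (18). The part with $\xi(x)>y_0$ is at most $\mathbb P\{\sup_N\xi>y_0\}$, which is controlled by (7). To the rest apply (10) and (11). Letting $u\to\infty$ and then $y_0\to\infty$ gives
$$\frac{\mathbb P(F)}{\Pi_u^K}\to\int_{\mathbb R}e^{-y}\,\mathbb E\big[I_*^{-1};\ e^{\theta y}I_*>\lambda\big]dy=\lambda^{-1/\theta}J, \tag{19}$$
$$\frac{\mathbb P(A\cap F)}{\Pi_u^K}\to\mathbb E\Big[I_*^{-1}\min\big(e^{M_*},(I_*/\lambda)^{1/\theta}\big)\Big]. \tag{20}$$

To bound $\mathbb P(A\setminus F)$, let $\lambda<1/4$. Suppose that $\xi(x)>0$ for some $x\in R_K$ while $\Lambda\le\lambda$. The cell of $x$ lies in $R$, so it contains a point $x'$ with $\xi(x')\le-y_\lambda$, where $y_\lambda=|\log(4\lambda)|/\max\vartheta$. Then
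$$2\overline X(x)-\overline X(x')>u+(y_\lambda-C_K)/u .$$
On the product of a cell with itself, the left side has variance $1+4(1-r(x,x'))\le1+Cu^{-2}$, and Lemma 1 applies. Summing over cells bounds the probability of this event by $C_Ke^{-y_\lambda}\Pi_u$. Exceedances outside $R_K$ are covered by (4), (8) and (9).

Now use (20), and let $u\to\infty$, $\lambda\to0$ and $K\to\infty$ in that order. We find
$$\mathbb P(A)/\Pi_u\to\big(\mathbb E[e^M/I_\theta]\big)^2 .$$
The left side does not involve $\vartheta$. Taking $\vartheta\equiv1$ and using (1) proves the first assertion of the theorem. It also shows that
$$\mathbb E[e^M/I_\theta]=\mathcal H_\alpha^\eta\quad\text{for all }\theta>0. \tag{21}$$

**Step 5: the lower bound.** Define
$$\Delta(\lambda)=\int_{\mathbb R}e^{(\theta-1)y}\big(\mathbb P\{e^{\theta y}I_*>\lambda\}-\mathbb P\{y+M_*>0\}\big)dy .$$
By Lemma 2 and Fubini's theorem, the integral converges absolutely and
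$$\Delta(\lambda)=\begin{cases}\dfrac{\lambda^{-(1-\theta)/\theta}J-\mathbb Ee^{(1-\theta)M_*}}{1-\theta},&\theta\ne1,\\[2mm] \mathbb E\log I_*-\log\lambda-\mathbb EM_*,&\theta=1.\end{cases}$$
So $\Delta$ is strictly decreasing and has a unique zero $\lambda_*$. By independence of the two copies of $W$,
$$\lambda_*^{-1/\theta}J=\mathcal G_\alpha^\eta(\theta)^2. \tag{22}$$

Take $\lambda=\lambda_*$, and split
$$\mathbb E[\Lambda(\mathbb I_F-\mathbb I_A)]=\int_R\mathbb E\big[e^{\vartheta(x)\xi(x)}(\mathbb I_F-\mathbb I_A)\big]\nu(dx)$$
into three parts as in Step 4. The part with $\xi(x)>y_0$ is nonpositive, because $A$ occurs there. The part with $\xi(x)<-y_0$ is bounded above by (18). Applying (10) and (11) to the rest, and then letting $y_0\to\infty$, gives
$$\limsup_{u\to\infty}\mathbb E[\Lambda(\mathbb I_F-\mathbb I_A)]/\Pi_u^K\le\Delta(\lambda_*)=0. \tag{23}$$

Let $T$ be any test with $\mathbb E_xT\ge\mathbb P_x(A)$ on $\Theta_u$. Since $R\cap\mathcal E_u\subset\Theta_u$, integrating these constraints gives $\mathbb E[\Lambda T]\ge\mathbb E[\Lambda\mathbb I_A]$. Also $(T-\mathbb I_F)(\lambda_*-\Lambda)\ge0$ pointwise. Therefore
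$$\lambda_*\big(\mathbb ET-\mathbb P(F)\big)\ge\mathbb E[\Lambda(T-\mathbb I_F)]\ge\mathbb E[\Lambda(\mathbb I_A-\mathbb I_F)] .$$
The right side does not depend on $T$. Use (19), (22) and (23), and let $K\to\infty$. This yields
$$\liminf_{u\to\infty}p^*(u)/\Pi_u\ge\mathcal G_\alpha^\eta(\theta)^2 .$$

**Step 6: a test attaining the bound.** Fix $K$ and $\lambda<\lambda_*$. Let
$$F_2=\{\exists x\in R\cap\mathcal E_u:\ \xi(x)>y_0\},$$
and reject on $F\cup F_1\cup F_2$. For $x\in\Theta_u\setminus R_K$, the event $F_1$ alone has power at least $\mathbb P_x(A)$, by (15).

Let $x\in R_K\cap\mathcal E_u$. The variable $\mathbb I_{F\cup F_2}-\mathbb I_A$ vanishes when $\xi(x)>y_0$. It is at least $\mathbb I_F-\mathbb I_A$ when $|\xi(x)|\le y_0$, and at least $-\mathbb I_A$ otherwise. By (10), (11) and (14), uniformly in $x$,
$$\frac{\mathbb E\big[e^{\vartheta(x)\xi(x)}(\mathbb I_{F\cup F_2}-\mathbb I_A)\big]}{w(x)}\ge\Delta_{y_0}(\lambda)-C_Ke^{-\theta_0y_0}-o(1),$$
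where $\Delta_{y_0}$ is the integral defining $\Delta$ restricted to $[-y_0,y_0]$. As $\Delta(\lambda)>0$, the right side is positive for every sufficiently large fixed $y_0$ and all large $u$. The test is then at least as powerful as the scan at every $x\in\Theta_u$.

By (7) and (19), its size is at most
$$(\lambda^{-1/\theta}J+o(1))\Pi_u^K+Ce^{-y_0}\Pi_u+\mathbb P(F_1).$$
Let $u\to\infty$, then $y_0\to\infty$, $K\to\infty$ and $\lambda\uparrow\lambda_*$. By (6), (16) and (22), we get $\limsup p^*(u)/\Pi_u\le\mathcal G_\alpha^\eta(\theta)^2$. A diagonal choice of the parameters gives a single family of tests attaining the limit. $\square$

### Proof of Theorem 2

i) Identity (21) holds for every $\alpha$ and $\eta$, because fields satisfying the assumptions exist. For example, on $[0,1]^2$ divide a stationary field with covariance $e^{-|x|_\alpha}$ by $1+|t-s|^3$.

Write $I=I_\theta$ and $\mathcal H=\mathcal H_\alpha^\eta$. Hölder's inequality and (21) give, for $\theta<1$,
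$$\mathbb Ee^{(1-\theta)M}=\mathbb E\big[(e^M/I)^{1-\theta}\,(I^{(1-\theta)/\theta})^{\theta}\big]\le\mathcal H^{1-\theta}\big(\mathbb EI^{(1-\theta)/\theta}\big)^\theta,$$
and, for $\theta>1$,
$$\mathbb EI^{(1-\theta)/\theta}=\mathbb E\big[(e^M/I)^{1-1/\theta}\,(e^{(1-\theta)M})^{1/\theta}\big]\le\mathcal H^{1-1/\theta}\big(\mathbb Ee^{(1-\theta)M}\big)^{1/\theta}.$$
For $\theta=1$ use Jensen's inequality. In each case $\mathcal G_\alpha^\eta(\theta)\le\mathcal H$, with equality exactly when
$$Q(W):=\int\exp\Big(\theta\big(W-\sup_{\eta\mathbb Z}W\big)\Big)d\nu^\eta$$
is almost surely constant. If $\alpha=2$ and $\eta=0$, then $W$ is a parabola and $Q(W)=\sqrt{\pi/\theta}$.

Let $\alpha<2$, and suppose $Q(W)=Q_0$ almost surely. Then $Q_0>\eta$. Choose a smooth compactly supported $g\ge0$ with $g(0)=0$ and a unique maximum at some $t_0\in\eta\mathbb Z$. Such a function lies in the Cameron–Martin space of $B_\alpha$. Hence $Q(W+ng)=Q_0$ almost surely for every $n$. But dominated convergence gives
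$$Q(W+ng)\le\int e^{\theta(W(t)-W(t_0))-\theta n(g(t_0)-g(t))}\,\nu^\eta(dt)\to\nu^\eta(\{t_0\})=\eta,$$
a contradiction.

ii) Here $M$ is the maximum of two independent standard exponential variables. Thus
$$\mathbb Ee^{(1-\theta)M}=\frac2{\theta(1+\theta)},\qquad\mathbb EM=\frac32 .$$
Dufresne's identity [7] states that, for $\varsigma,\mu>0$, the integral $\int_0^\infty e^{\varsigma B_1(t)-\mu t}dt$ has the law of $2/(\varsigma^2G)$, where $G$ is a standard gamma variable with shape $2\mu/\varsigma^2$. Put $k=1/\theta$. Applying the identity on each half-line gives
$$I_\theta\overset d=k^2\Big(\frac1G+\frac1{G'}\Big)=\frac{k^2}{S\,U(1-U)} .$$
Here $G,G'$ are independent gamma variables with shape $k$. Their sum $S$ is gamma with shape $2k$, and $U=G/S$ is an independent beta$(k,k)$ variable. Hence
$$\mathbb EI_\theta^{k-1}=k^{2k-2}\,\frac{\Gamma(k+1)}{\Gamma(2k)}\cdot\frac{\Gamma(2k)}{\Gamma(k)^2}=\frac{k^{2k}}{\Gamma(k+1)},$$
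and $\mathbb E\log I_1=-(1-\gamma)+2=1+\gamma$. Substitution gives $\mathcal G_1^0=\kappa$.

For monotonicity, put $L(\theta)=\log\frac{2\theta}{1+\theta}+\theta\log\Gamma(1+1/\theta)$. Then $L(1)=0$ and $L'(1)=\gamma-\frac12$. With $x=1+1/\theta$,
$$L''(\theta)=\theta^{-3}\Big(\sum_{j\ge0}\frac1{(x+j)^2}-\frac1x-\frac1{x^2}\Big)<0 .$$
So $\log\kappa(\theta)=-(L(\theta)-L(1))/(\theta-1)$ is strictly increasing. Stirling's formula gives $\kappa(0+)=2/e$. Finally $L(\theta)\to\log2-\gamma$ as $\theta\to\infty$, so $\kappa(\infty)=1$. $\square$

### Proof of Proposition 1

Under the null hypothesis take $\mu_0=0$ and write $S_j=\sqrt m\,B(j/m)$, with $B$ a standard Brownian motion. Let $\mathcal E=\{0\le s\le t\le1\}$ and $\tau=t-s$. Define
$$Y=B(t)-B(s),\quad V(\tau)=\tau\qquad(i=1),$$
$$Y=B(t)-B(s)-\tau B(1),\quad V(\tau)=\tau(1-\tau)\qquad(i=2,3).$$
Let $g(\tau)=d+c\tau$ for $i=1,2$, and $g(\tau)=d+c\tau(1-\tau)$ for $i=3$. Then $Z_i>2cdu^2$ exactly when $Y>ug(\tau)$ at some point of $\mathcal E\cap(m^{-1}\mathbb Z)^2$.

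Put $g_0=\min g/\sqrt V$. We apply Theorem 1 to $X=g_0Y/g$, with $f=0$, at the level $\bar u=g_0u$. The alternative at $(s,t)$ has strength $2cu\sqrt{V(\tau)}$, so $\vartheta=2c\sqrt V/g_0$. At a maximum point $\tau_*$ of $\sigma=g_0\sqrt V/g$, this gives $\theta=2cV(\tau_*)/g(\tau_*)$. Differentiating $\sigma$ verifies (A1) with the following values.

| Case | $\tau_*$ | $\beta$ | $\theta$ |
|---|---|---|---|
| $Z_1$, $c>d$ | $d/c$ | 2 | $1$ |
| $Z_2$ | $d/(c+2d)$ | 2 | $c/(c+2d)$ |
| $Z_3$, $c>4d$ | both roots of $\tau(1-\tau)=d/c$ | 2 | $1$ |
| $Z_3$, $c=4d$ | $1/2$ | 4 | $1$ |
| $Z_3$, $c<4d$ | $1/2$ | 2 | $2c/(c+4d)$ |

In the third row, the local constants at the two roots agree by symmetry.

For nearby points close to $\mathcal L$ we have $\mathbb E(Y(x)-Y(x'))^2=|x-x'|_1+O(|x-x'|^2)$. So (A2) holds with $\alpha=1$ and $a=1/(2V(\tau_*))$. The normalized mesh is
$$\eta_{\bar u}=a\bar u^2/m=\delta^2/(2\theta^2),$$
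and it is 0 in the continuous model.

The increment bound in (A3) holds because $g$ is smooth and positive. Where $V>0$, the correlation is continuous and equals 1 only for identical intervals. Also $|\operatorname{Cov}(Y(x),Y(x'))|\le2V(\tau)$, so $r(x,x')\to0$ as $V(\tau)\to0$, uniformly in $x'\in\mathcal L$. Compactness gives the rest of (A3). Every alternative has $V\ge1/(2m)$, so (2) implies (A4).

For $i=1$, the measures $\mathbb P_x$ are precisely the alternatives. For $i=2,3$, $\mathbb P_x$ is the alternative with baseline $\mu_0=-\delta\tau$. The lower bound therefore applies to all tests, whether or not they are invariant under a common shift of the observations. The test of Step 6 and the scan depend only on $Y$, so their size and power do not depend on $\mu_0$. The upper bound thus applies as well. Theorems 1 and 2 now give i)–iii), since $\theta_i\le1$.

For Remark 2, Laplace's method gives, when $\beta=2$,
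$$\Pi_{\bar u}\sim\frac{a^2\bar u^2}{\sqrt{2b}}\,e^{-\bar u^2/2}\sum_{\tau_*}(1-\tau_*).$$
In the first three rows of the table, $b$ equals $c^2/(8d^2)$, $(c+2d)^4/(8d^2(c+d)^2)$ and $c(c-4d)/(8d^2)$, respectively. $\square$

### Proof of Proposition 2

Let $T$ be such a test. Fix $(i,j)$ and put $\zeta=D_{ij}/\sqrt{V_{ij}}$ and $\mu=\delta\sqrt{V_{ij}}$. The alternative on $(i,j]$ with baseline $-\delta(j-i)/m$ has density $e^{\mu\zeta-\mu^2/2}$ with respect to the null law with $\mu_0=0$. The power constraint gives
$$\mathbb E\big[(1-T)e^{\mu(\zeta-z)}\big]\le\mathbb E\big[e^{\mu(\zeta-z)};\ Z_4\le z\big]\le1 .$$
Letting $\mu\to\infty$ shows that $T=1$ almost everywhere on $\{\zeta>z\}$. The union of these finitely many events is $\{Z_4>z\}$. $\square$

## 5. Appendix

The first lemma is a rough form of Pickands' lemma; compare [8, Chapter 12].

**Lemma 1.** *Let $u\ge1$, and let $Y$ be a continuous centered Gaussian field on a subset of $[0,1]^k$ with*
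$$0<\operatorname{Var}Y(z)\le1+C_0u^{-2},\qquad\mathbb E(Y(z)-Y(z'))^2\le C_0u^{-2}|z-z'|^\alpha .$$
*Then $\mathbb P\{\sup Y>v\}\le C\Psi(v)$ for $0\le v\le C_0u$, where $C$ depends only on $C_0,\alpha,k$.*

*Proof.* Fix $z_0$ and let $\zeta$ be $Y(z_0)$ standardized. Write $Y(z)=g(z)\zeta+Y^\perp(z)$, with $Y^\perp$ independent of $\zeta$. Then $|g|\le1+C_0u^{-2}$ and $Y^\perp(z_0)=0$. The increments of $Y^\perp$ have no larger variance than those of $Y$. By Dudley's bound and Borell–TIS, each exponential moment of $U=u\sup|Y^\perp|$ is bounded uniformly in $u$. Hence
$$\mathbb P\{\sup Y>v\}\le2\,\mathbb E\,\Psi\Big(v-\frac{C_0^2+U}{u}\Big)\le2\Psi(v)\,\mathbb E\,e^{(v+1)(C_0^2+U)/u}\le C\Psi(v).\qquad\square$$

**Lemma 2.** *For $s<1$ and $\theta>0$, the quantities $\mathbb Ee^{sM}$, $\mathbb EI_\theta^{(1-\theta)/\theta}$ and $\mathbb E|\log I_1|$ are finite.*

*Proof.* Since $M\ge0$, we may assume $0<s<1$. Choose $p>1$ with $ps<1$. Hölder's inequality and stationarity of increments give, for $j\in\mathbb Z$,
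$$\mathbb E\sup_{[j,j+1]}e^{sW}\le C\exp\big(ps^2|j|^\alpha-s(|j|-1)_+^\alpha\big),$$
which is summable in $j$.

All negative moments of $I_\theta$ are finite, because $I_\theta\ge\eta$ if $\eta>0$, and $I_\theta\ge\exp(\theta\inf_{[0,1]}W)$ if $\eta=0$.

For $\theta<1$ let $k=\max(1,(1-\theta)/\theta)$, so that $k\theta<1$. Minkowski's inequality gives
$$(\mathbb EI_\theta^k)^{1/k}\le\int e^{-\theta(1-k\theta)|t|^\alpha}\nu^\eta(dt)<\infty .$$
Finally, $I_1\le e^{M/2}I_{1/2}$ shows that the positive part of $\log I_1$ is integrable. $\square$

## References

1. R. J. Adler and J. E. Taylor, *Random Fields and Geometry*, Springer, 2007.
2. D. W. K. Andrews and W. Ploberger, Optimal tests when a nuisance parameter is present only under the alternative, *Econometrica* 62 (1994), 1383–1414.
3. L. Bai, Estimation of change-point models, arXiv preprint, 2018.
4. A. Birnbaum, Characterizations of complete classes of tests of some multiparametric hypotheses, with applications to likelihood ratio tests, *Ann. Math. Statist.* 26 (1955), 21–36.
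5. H. P. Chan and G. Walther, Detection with the scan and the average likelihood ratio, *Statist. Sinica* 23 (2013), 409–428.
6. A. B. Dieker and B. Yakir, On asymptotic constants in the theory of extremes for Gaussian processes, *Bernoulli* 20 (2014), 1600–1619.
7. D. Dufresne, The distribution of a perpetuity, with applications to risk theory and pension funding, *Scand. Actuar. J.* (1990), 39–79.
8. M. R. Leadbetter, G. Lindgren and H. Rootzén, *Extremes and Related Properties of Random Sequences and Processes*, Springer, 1983.
9. M. L. Hogan and D. Siegmund, Large deviations for the maxima of some random fields, *Adv. in Appl. Math.* 7 (1986), 2–22.
10. B. Levin and J. Kline, The cusum test of homogeneity with an application in spontaneous abortion epidemiology, *Statist. Med.* 4 (1985), 469–488.
11. P. Liu, Extremes of Gaussian random fields with maximum variance attained over smooth curves, arXiv:1612.07780.
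12. M. Pollak and D. Siegmund, A diffusion process and its applications to detecting a change in the drift of Brownian motion, *Biometrika* 72 (1985), 267–280.
13. A. N. Shiryaev, On optimum methods in quickest detection problems, *Theory Probab. Appl.* 8 (1963), 22–46.
14. D. Siegmund, Approximate tail probabilities for the maxima of some random fields, *Ann. Probab.* 16 (1988), 487–501.
15. D. Siegmund, Is peak height sufficient?, *Genet. Epidemiol.* 20 (2001), 403–408.
16. D. Siegmund and B. Yakir, Tail probabilities for the null distribution of scanning statistics, *Bernoulli* 6 (2000), 191–213.
17. C. Stein, The admissibility of Hotelling's $T^2$-test, *Ann. Math. Statist.* 27 (1956), 616–623.
18. Q. Yao, Tests for change-points with epidemic alternatives, *Biometrika* 80 (1993), 179–191.
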